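# Lower Bounds for the Projected and Quantized Distributed Gradient Method with Malicious Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the projected distributed gradient method of Emiola and Enyioha, in which agents exchange quantized iterates and malicious agents add attack vectors. We work in dimension $p\ge2$, on any connected network with symmetric weights and self-weights at least $1/2$. We construct a thin polytope and identical quadratic costs for which one arbitrarily small attack, made once by one agent, permanently removes the network from the optimum. With resolution $\Delta$, strong convexity $\mu$ and constant step size $\alpha$, the error can be made of order $\Delta\sqrt{p/(\alpha\mu)}$. With vanishing step sizes it can be a quarter of the quantizer's range, for any number of bits $b\ge2$. We then determine the worst-case convergence radius over convex feasible sets and $L$-smooth strongly convex costs, for $\alpha\le1/(2L)$. The bounds match up to constants depending on the network and the fraction of attackers.

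## I. Introduction

In distributed estimation, control and learning, a network of $n$ agents must often solve
$$\min_{x\in\mathcal X} f(x)=\sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. Emiola and Enyioha [1] consider this problem when messages are quantized with resolution $\Delta=\ell/2^b$ and some agents perturb their iterates by an attack vector $e$, following the attack model of [2]. For a narrow window of large step sizes, they state convergence to a neighborhood of radius
$$\sqrt6\,\Delta+\sqrt6\,\bar L\alpha+\sqrt3\,\|e\|,\tag{2}$$
where $\bar L$ bounds the gradients. To make (2) small one would like to reduce $\alpha$. We ask what guarantee is then possible.

Upper bounds for quantized subgradient methods go back at least to [3]. The update in [1] uses the rule of [4], under which rounding errors cancel in the network average. That rule can cycle around a quantization threshold, but for suitable weights the cycles stay close to the average [5]. The same update with projection converges exactly if the quantization intervals shrink with the step size [6]. Exact convergence can also be obtained from random rounding [7] and a second, vanishing step size [8].

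Without quantization, the projected method reaches an $O(\sqrt\alpha)$ neighborhood [9]. For unconstrained problems with zero-mean communication noise, the upper bounds in [10], [11] grow as $\alpha$ decreases at fixed mixing weights. There the noise can enter the network average directly, which the rule of [4] is designed to prevent. We know of no earlier lower bound for what projection does to this cancellation.

### A. Contributions

The following results hold under Assumptions 1 and 2 below.

1. A single attack can start an oscillation that spreads to every agent and never stops. On a suitable polytope, the projection turns this oscillation into motion away from the optimum (Theorem 1). The error can be an arbitrarily large multiple of $\Delta$, so (2) does not extend to small step sizes with any constants.

2. For attacks of norm at most $\varepsilon$ and gradient dissimilarity $G$, the worst-case radius has order
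$$\frac{\sqrt p\,\Delta+\alpha G}{\sqrt{\alpha\mu}}+\frac{\varepsilon}{\alpha\mu}$$
for both nearest and random rounding (Theorem 2). The constants depend on the network and the fraction of attackers.

3. For fixed $G>0$ and small $\Delta,\varepsilon$, the best constant step size gives order $\Delta^{1/2}+\varepsilon^{1/3}$. Random rounding with optimally damped weights gives order $\Delta^{2/7}\varepsilon^{1/7}+\varepsilon^{1/3}$ (Corollary 1).

These bounds concern the update of [1], and the feasible sets in the examples depend on the parameters. The main contribution is the lower bound on the quantization term. The upper bound adapts contraction arguments from [9], [10]. That non-parallel walls can turn fluctuation into drift is familiar from reflected Brownian motion in a wedge [12]. In Theorem 1 the fluctuation is deterministic and is sustained by the honest agents.

Section II gives the model and Section III analyzes the projection. Section IV proves the main results, Section V evaluates an example, and Section VI concludes.

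### B. Notation

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_{\mathcal X}$ for projection onto $\mathcal X$, $\mathbf 1$ for a vector of ones, and $t_+=\max\{t,0\}$. A bar over an agent variable denotes its network average. An $n\times n$ matrix acts blockwise on stacked vectors in $\mathbb R^{np}$. The minimizer of (1) is $x^*$.

## II. Problem Formulation

Agent $i$ broadcasts $q_i(k)=Q(x_i(k))$. As in equations (3)–(6) of [1], it then computes
$$
\begin{aligned}
h_i(k)&=x_i(k)-q_i(k)+\sum_j w_{ij}q_j(k)-\alpha_k\nabla f_i(x_i(k))+e_i(k),\\
x_i(k+1)&=[h_i(k)]_{\mathcal X}.
\end{aligned}\tag{3}
$$

### A. The Uniform Quantizer

We apply the quantizer of [1] to each coordinate, with mid-value $0$:
$$Q(t)=\operatorname{sign}(t)\,\Delta\lfloor |t|/\Delta+1/2\rfloor .$$
We call this *nearest rounding*. *Random rounding* instead chooses between the two neighboring points of $\Delta\mathbb Z$ so that $\mathbb EQ(t)=t$, independently across agents, coordinates and times. Both rules satisfy $|Q(t)-t|\le\Delta$ and $\mathbb E|Q(t)|\le2|t|$. We use them on the whole real line, so no lower bound relies on saturation.

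### B. Attack Model

A fixed set of $\beta n$ agents is malicious. For these agents, $e_i(k)$ is zero or has entries of one sign, and it may depend on the history. For the other agents $e_i(k)=0$.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^p$ is nonempty, closed and convex, and $p\ge2$. Each $f_i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The step sizes satisfy $0<\alpha_k\le1/(2L)$.

**Assumption 2.** The graph is connected and $n\ge2$. The matrix $W=(w_{ij})$ is symmetric and stochastic, with $w_{ii}\ge1/2$. Its off-diagonal entries are positive exactly on the edges.

The eigenvalues of $\Lambda=I-W$ then lie in $[0,1]$. Let $\gamma$ be the smallest positive one and $\lambda$ the largest. Let $w_{\min}$ be the smallest edge weight and $\omega=\min_i(1-w_{ii})$. Fix $\psi$ with $\Lambda\psi=\gamma\psi$ and $\|\psi\|_\infty=1$, and put $\sigma=\|\psi\|^2/n$.

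## III. Projection Analysis with Quantization and Attack

Let $\xi_i=h_i-[h_i]_{\mathcal X}$. Since $\mathbf 1^T\Lambda=0$, averaging (3) gives
$$\bar x(k+1)=\bar x(k)-\frac{\alpha_k}{n}\sum_i\nabla f_i(x_i(k))+\bar e(k)-\bar\xi(k).\tag{4}$$
The rounding errors have cancelled. We will make the projection errors accumulate in a fixed direction.

Let $o=(0,-\tfrac\Delta2\mathbf 1)$. We describe the point $o+(u,v)$ by its coordinates $(u,v)\in\mathbb R\times\mathbb R^{p-1}$. If $|v_l|<\Delta$, nearest rounding sends the corresponding entry of the point to $0$ when $v_l>0$, and to $-\Delta$ when $v_l\le0$.

Given $w\in(0,1/2]$ and $R>0$, let $R'$ be the smallest element of $\Delta(\mathbb Z+\frac12)$ greater than $R$. Define
$$c=\frac{w\Delta}{2},\qquad \phi(u)=\frac c2\min\Big\{1+\frac uR,\,2\Big\},\qquad \nu=\frac{(p-1)c^2}{4R^2},$$
$$\mathcal P(w,R)=\{(u,v): -R/2\le u\le R',\ \|v\|_\infty\le\phi(u)\}.$$
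This polytope widens until $u=R$ and has constant width afterwards.

**Lemma 1.** Let $u\le R'$, and let $(u^+,v^+)$ be the projection of $(u,v)$ onto $\mathcal P(w,R)$. Then:

(a) each entry of $v^+$ has the same sign as the corresponding entry of $v$;

(b) $u\le u^+\le\max\{u,R\}$;

(c) if $|v_l|\ge c$ for every $l$, then $(1+\nu)u^+\ge u+\nu R$.

*Proof.* See Appendix A.

For the upper bound, take a constant step size $\alpha$. Put $d_i=\nabla f_i(x^*)-\frac1n\nabla f(x^*)$ and
$$S(k)=\Big(\frac1n\sum_i\mathbb E\|x_i(k)-x^*\|^2\Big)^{1/2}.$$

**Lemma 2.** Let Assumptions 1 and 2 hold, with $\|d_i\|\le G$ and $\|e_i(k)\|\le\varepsilon$. Set $\hat\lambda=\lambda$ if rounding is random or $G=0$, and $\hat\lambda=1$ otherwise. With $B=\hat\lambda\sqrt p\,\Delta+\alpha G/\sqrt\gamma$,
$$S(k+1)\le\sqrt{(1-\alpha\mu/4)S(k)^2+5B^2}+\sqrt\beta\,\varepsilon .$$
Moreover, for given initial points the iterates are bounded by a deterministic constant.

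*Proof.* See Appendix B.

## IV. Main Result

The first theorem gives the example. Part (i) is the single attack. Part (ii) is a variant without attack, used in Theorem 2.

**Theorem 1.** Let Assumption 2 hold, let $p\ge2$, and use nearest rounding. Let $0<\alpha_k\le1/(2\mu)$ and $\alpha_k\to\alpha\ge0$. Take $\mathcal X=\mathcal P(w,R)$ and $f_i(x)=\frac\mu2\|x-x^*\|^2$, where the coordinates of $x^*$ satisfy
$$0\le u^*<R,\qquad v^*\in(-c/2,0]^{p-1}.$$
Thus $x^*$ is interior to $\mathcal X$. Consider either of the following situations.

(i) Here $w=w_{\min}$ and all agents start at $x^*$. Any one agent attacks at $k=0$ with a positive vector $e$ such that $x^*+e$ is interior to $\mathcal X$ and has positive $v$-coordinates. There is no other attack.

(ii) Here $w=\omega/2$ and there is no attack. Agent $i$ starts at $(u^*,\frac c2s_i\mathbf 1)$, where $s\in\{\pm1\}^n$ is a maximum-weight cut.

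Then
$$\liminf_{k\to\infty}\|\bar x(k)-x^*\|\ge r:=\frac{R-u^*}{1+\alpha\mu/\nu},\tag{5}$$
and every agent $i$ satisfies
$$\liminf_{T\to\infty}\Big\|\frac1T\sum_{k<T}x_i(k)-x^*\Big\|\ge r-\Delta.\tag{6}$$

*Proof.* Put $\rho_k=1-\alpha_k\mu\in[\frac12,1)$. Let $k_0=1$ in (i) and $k_0=0$ in (ii). In (i), at time $1$ the attacker is at $x^*+e$ and all other agents are at $x^*$. We consider times $k\ge k_0$ and write $(\hat u_i,\hat v_i)$ for the coordinates of $h_i$.

*Step 1: the oscillation spreads and persists.* Give agent $i$ the label $s_i=1$ if all entries of $v_i$ are positive, and $s_i=-1$ if all are nonpositive. Every agent has a label at time $k_0$. Whenever all agents have labels,
$$\hat v_i=\rho_kv_i+(1-\rho_k)v^*-s_iD_i\Delta\mathbf 1,\qquad D_i=\sum_{j:s_j\ne s_i}w_{ij}.$$
The entries of $\rho_kv_i+(1-\rho_k)v^*$ lie in $[-c,c]$, and $w\Delta=2c$. Lemma 1(a) therefore gives two rules.

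- If $D_i\ge w$, every entry of $\hat v_i$ has sign $-s_i$ and magnitude at least $c$. The label of $i$ flips.
- If $D_i=0$ and $s_i=-1$, the label of $i$ stays $-1$.

In (ii), moving one vertex cannot increase the weight of the cut, so $D_i\ge(1-w_{ii})/2\ge w$ for every $i$. All labels flip, which leaves every $D_i$ unchanged. This repeats forever.

In (i), call $i$ *active* if $D_i>0$, in which case $D_i\ge w$. At time $1$ the attacker is active and every inactive agent has label $-1$. Suppose the latter holds at time $k$. Then one of the two rules applies to each agent.

Both ends of an edge with different labels flip, so active agents remain active. An agent that is inactive at time $k+1$ was thus inactive at time $k$ and still has label $-1$, which continues the induction. An inactive neighbor of an active agent shares that agent's label and does not flip, so it becomes active. By connectivity, all agents are active for $k\ge n$.

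In both situations, all entries of all $\hat v_i(k)$ have magnitude at least $c$ for $k\ge n$.

*Step 2: the face $u=R'$ is never reached.* Suppose all $u_j<R'$, as holds at time $k_0$. Then $Q(u_j)\le M:=R'-\Delta/2$. Since $1-w_{ii}\le1/2$,
$$\hat u_i\le\rho_ku_i+(1-\rho_k)u^*+\tfrac12(M-Q(u_i)).$$
If $u_i\ge u^*$, then $\hat u_i\le u_i-Q(u_i)+M<R'$, because $t-Q(t)<\Delta/2$ for $t\ge0$. If $u_i<u^*$, then $\rho_k\ge1/2$ gives
$$\hat u_i\le\tfrac12(u_i+u^*+M-Q(u_i))\le\tfrac12(u^*+R')<R'.$$
Hence Lemma 1 applies, and part (b) gives $u_i(k+1)<R'$.

*Step 3: the average drifts.* Let $y_i=u_i-u^*$. Lemma 1(b) gives $\bar y(k+1)\ge\rho_k\bar y(k)$, so $\bar y(k)\ge0$ for all $k\ge k_0$. For $k\ge n$, Step 1 and Lemma 1(c) give the entrywise inequality
$$(1+\nu)y(k+1)\ge\rho_ky(k)-\Lambda Q(u(k))+\nu(R-u^*)\mathbf 1.\tag{7}$$
Averaging over agents removes the term with $\Lambda$. For any $\alpha'\in(\alpha,1/\mu)$ and all large $k$,
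$$(1+\nu)\bar y(k+1)\ge(1-\alpha'\mu)\bar y(k)+\nu(R-u^*).$$
Therefore $\liminf\bar y(k)\ge\nu(R-u^*)/(\nu+\alpha'\mu)$. Letting $\alpha'\downarrow\alpha$ proves (5).

*Step 4: every agent drifts.* Take any sequence of horizons along which the time averages of the bounded sequences $y(k)$ and $Q(u(k))-u^*\mathbf 1$ converge, to $Y$ and $Z$. Then $\|Y-Z\|_\infty\le\Delta/2$, and (7) gives
$$(\nu+\alpha\mu)Y+\Lambda Z\ge\nu(R-u^*)\mathbf 1 .$$
If $j$ minimizes $Z_j$, then $(\Lambda Z)_j\le0$, so $Y_j\ge r$. For every $i$ it follows that $Y_i\ge Z_j-\Delta/2\ge r-\Delta$. This proves (6). ∎

Take $x^*=o$. Then every sufficiently small positive attack vector qualifies in (i). For a constant step size, choosing $R$ so that $\nu=\alpha\mu$ gives
$$\liminf_{k\to\infty}\|\bar x(k)-x^*\|\ge\frac{w\Delta}{8}\sqrt{\frac{p-1}{\alpha\mu}}.\tag{8}$$
For vanishing step sizes the error is at least $R$, which is arbitrary. If $R=\ell/4$ and $b\ge2$, the polytope lies in the quantizer's range $[-\ell/2,\ell/2]^p$, and the error is at least $\ell/4$ however many bits are used.

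The effect does not depend on a rounding tie. Theorem 1 covers an open set of optima, and the attack only has to cross the nearby thresholds.

The attack, the projection and the quantizer are all needed in (i). Suppose $\sum_k\alpha_k=\infty$.

- Without the attack, every agent stays at $x^*$.
- Without the projection, (4) multiplies $\bar x-x^*$ by $\rho_k$ at each later step, so $\bar x\to x^*$.
- Without the quantizer, $W-\alpha_k\mu I$ is nonnegative with row sums $\rho_k$, so $\max_i\|x_i-x^*\|\to0$.

We next determine the worst case. Fix a rounding rule and a constant step size, and define
$$\mathcal E=\sup\ \limsup_{k\to\infty}\mathbb E\|\bar x(k)-x^*\|.$$
The supremum is over sets and costs satisfying Assumption 1 with $\|d_i\|\le G$, feasible initial points, and attacks with $\|e_i(k)\|\le\varepsilon$. Put
$$T_q=\frac{\sqrt p\,\Delta}{\sqrt{\alpha\mu}},\qquad T_s=G\sqrt{\frac\alpha\mu},\qquad T_a=\frac{\varepsilon}{\alpha\mu}.$$

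**Theorem 2.** Under Assumptions 1 and 2, for either rounding rule,
$$\max\Big\{\frac{\omega T_q}{23},\ \frac{\sigma T_s}{3\sqrt{\gamma+\alpha\mu}},\ \beta T_a\Big\}\le\mathcal E\le5\hat\lambda T_q+\frac{5T_s}{\sqrt\gamma}+8\sqrt\beta\,T_a .$$
The lower bound holds even for compact sets and costs with Hessian $\mu I$.

*Proof.* *Upper bound.* The map $t\mapsto\sqrt{(1-\alpha\mu/4)t^2+5B^2}$ is increasing on $[0,\infty)$ and is $(1-\alpha\mu/8)$-Lipschitz. It fixes $S_0=\sqrt{20}\,B/\sqrt{\alpha\mu}$. Lemma 2 gives
$$(S(k+1)-S_0)_+\le(1-\alpha\mu/8)(S(k)-S_0)_++\sqrt\beta\,\varepsilon.$$
Iterate this, and use $\mathbb E\|\bar x(k)-x^*\|\le S(k)$.

Some of the lower bounds use unbounded sets. By Lemma 2, intersecting such a set with a large ball changes neither the iterates nor $x^*$. We also use the following fact. If $K$ is a closed convex cone and $a\in K$, then $[h]_K+a\in K$, so
$$a^T[h]_K\ge a^Th.\tag{9}$$

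*Quantization term, nearest rounding.* Apply (8) in situation (ii), with $w=\omega/2$. Then use $p-1\ge p/2$ and $16\sqrt2<23$.

*Quantization term, random rounding.* Use the coordinates of Section III. Take $f_i=\frac\mu2\|x-o\|^2$, no attack, and the cone $\{\|v\|\le\theta u\}$ with $\theta^2=\alpha\mu$. Apply (9) to $a=(1,\theta a')$, where $a'$ is a unit vector with $a'^T\hat v_i=\|\hat v_i\|$. This gives
$$(1+\theta^2)u_i(k+1)\ge\hat u_i+\theta\|\hat v_i\|.\tag{10}$$

Consider an entry with $|v_{il}|<\Delta/2$, and condition on the past and on the other agents' messages. Then $\hat v_{il}$ takes two values at distance $(1-w_{ii})\Delta$, each with probability at least $\frac12-|v_{il}|/\Delta$. Writing $\mathbb E_k$ for expectation given the past, we obtain
$$\mathbb E_k|\hat v_{il}|\ge\omega(\Delta/2-|v_{il}|).$$
This also holds trivially when $|v_{il}|\ge\Delta/2$. Sum over $l$ and use $\|\cdot\|_1\le\sqrt{p-1}\,\|\cdot\|$ for both $\hat v_i$ and $v_i$. Then
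$$\mathbb E_k\|\hat v_i\|\ge\omega\big(\sqrt{p-1}\,\Delta/2-\theta u_i\big).$$
Averaging (10) now yields
$$(1+\theta^2)\mathbb E\bar u(k+1)\ge(1-(1+\omega)\theta^2)\mathbb E\bar u(k)+\tfrac12\theta\omega\sqrt{p-1}\,\Delta.$$
Since $\omega\le\frac12$ and $\theta^2\le\frac12$, the coefficient on the right is positive. Hence
$$\liminf\mathbb E\bar u(k)\ge\frac{\omega\sqrt{p-1}\,\Delta}{5\theta}\ge\frac{\omega T_q}{23}.$$

*Step-size term.* Now write $x=(u,v)$ without the shift by $o$. Take the cone $\{\|v\|\le\theta u\}$ with $\theta^2=\alpha\mu/(\gamma+\alpha\mu)$. Use no attack, and let $f_i(x)=\frac\mu2\|x\|^2-G\psi_ix^{(2)}$, where $x^{(2)}$ is the second coordinate. Since $\sum_i\psi_i=0$, we have $x^*=0$ and $\|d_i\|\le G$.

The vectors $a_i=(1,\theta\psi_i,0,\dots,0)$ lie in the cone. Put $V=\frac1n\sum_ia_i^Tx_i$, so that $V\le(1+\theta^2)\bar u$. By (9) and $\Lambda\psi=\gamma\psi$,
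$$V(k+1)\ge(1-\alpha\mu)V(k)-\frac{\theta\gamma}{n}\sum_i\psi_iq_i^{(2)}+\theta\alpha G\sigma .$$
We have $\mathbb E_k|q_i^{(2)}|\le2\theta u_i$ and $\alpha\mu(1+\theta^2)+2\gamma\theta^2\le3\alpha\mu$. Therefore
$$\mathbb EV(k+1)-\mathbb EV(k)\ge\theta\alpha G\sigma-3\alpha\mu\,\mathbb E\bar u(k).$$
Since $V$ is bounded, $\limsup\mathbb E\bar u(k)\ge\theta G\sigma/(3\mu)$, which is the stated term.

*Attack term.* Take $\mathcal X=\mathbb R^p$ and $f_i=\frac\mu2\|x\|^2$. Let every malicious agent use $e_i(k)=\varepsilon\mathbf 1/\sqrt p$ for all $k$. By (4), $\|\bar x(k)\|\to\beta T_a$. ∎

If all self-weights are equal, then $\lambda\le2\omega$. For $G=\varepsilon=0$, Theorem 2 then gives
$$\omega T_q/23\le\mathcal E\le10\,\omega T_q$$
on every connected graph, with no dependence on its size or spectral gap.

After the attack in Theorem 1(i), the run is attack-free, so the upper bound $5\lambda T_q$ applies to it. Thus a single attack attains the worst possible error for identical costs, up to a factor $O(\lambda/w_{\min})$. This factor is bounded for graphs of bounded degree with equal edge weights.

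**Corollary 1.** Under Assumptions 1 and 2, fix $W,p,\mu,L$, $G>0$ and $\beta>0$. For sufficiently small $\Delta,\varepsilon>0$, the following hold up to constants depending only on the fixed quantities.

(a) For either rounding rule, $\inf_\alpha\mathcal E\asymp\Delta^{1/2}+\varepsilon^{1/3}$.

(b) For random rounding, if $W$ may be replaced by $I-\eta\Lambda$ with $0<\eta\le1$, then
$$\inf_{\alpha,\eta}\mathcal E\asymp\Delta^{2/7}\varepsilon^{1/7}+\varepsilon^{1/3}.$$

*Proof.* Set $\eta=1$ in (a). Damping multiplies $\omega,\gamma,\lambda$ by $\eta$ and leaves $\sigma$ unchanged. If $\eta<\alpha$, the step-size term bounds $\mathcal E$ below by a positive constant. Otherwise Theorem 2 gives $\mathcal E\asymp t_1+t_2+t_3$, where
$$t_1=\eta\Delta/\sqrt\alpha,\qquad t_2=\sqrt{\alpha/\eta},\qquad t_3=\varepsilon/\alpha.$$
The lower bounds follow from $t_2^2t_3\ge\varepsilon$, from $t_1^2t_2^4t_3=\Delta^2\varepsilon$, and, when $\eta=1$, from $t_1t_2=\Delta$.

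For the upper bound in (a), take $\alpha=\Delta+\varepsilon^{2/3}$. In (b), put $\tau=\Delta^{2/7}\varepsilon^{1/7}+\varepsilon^{1/3}$ and take $\alpha=\varepsilon/\tau$ and $\eta=\varepsilon/\tau^3\le1$. Then $t_2=t_3=\tau$ and $t_1=\Delta\sqrt\varepsilon\,\tau^{-5/2}\le\tau$. ∎

In (a), halving the quantization part of the guarantee costs two more bits per coordinate. In (b), the mixed term dominates when $\varepsilon<\Delta^{3/2}$, so the effects of quantization and attack multiply.

## V. Numerical Example

We evaluate Theorem 1(i) for a cycle of $n=10$ agents with edge weights $1/4$. Let $p=2$, $\mu=1$, $\ell=1$, $b=5$, $R=1/4$ and $x^*=o$. Then $\Delta=1/32$ and $\nu=2^{-14}$, and $\bar L=2.7$ bounds $\|\nabla f\|$ on $\mathcal X$. The entries below are values of the formulas, not simulation output.

| Step size $\alpha$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|---|---|---|---|
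| Lower bound (5), rounded down | 0.014 | 0.094 | 0.214 | 0.245 |
| Expression (2) after the attack, rounded up | 0.084 | 0.078 | 0.077 | 0.077 |

Our step sizes lie outside the window of [1], so the example rules out an extension of its theorem and does not contradict it. That window requires $\frac{\mu+L}{3\mu L}\le\alpha\le\frac2{\mu+L}$, which forces $L/\mu\le2+\sqrt3$ and $\alpha\mu\ge1-1/\sqrt3$. Hence $\sqrt6\,\alpha\mu>1$ there.

If $\bar L$ bounds the gradient of the $\mu$-strongly convex objective, then $\bar L\ge\mu\|x-x^*\|$ on $\mathcal X$. Inside the window, the ball of radius (2) therefore contains the whole feasible set. A bound of this form can be informative only for smaller steps.

## VI. Conclusion

Projection can undo the cancellation of rounding errors on which the quantized method relies. Under our assumptions on the weights, one small attack can produce a lasting error of order $\Delta\sqrt{p/(\alpha\mu)}$. This order is the worst possible for identical costs, up to network-dependent constants, and random rounding has the same worst-case order.

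The examples for the quantization term use thin sets aligned with quantization thresholds. We have not determined the corresponding bound for sets of bounded aspect ratio, or for vector quantizers whose cell boundaries do not line up.

## VII. Appendix

### A. Proof of Lemma 1

Among feasible points with first coordinate $t$, the one nearest to $(u,v)$ is obtained by clipping each $v_l$ to $[-\phi(t),\phi(t)]$. Since $\phi(t)\ge c/4>0$, this proves (a), for any value of $u$. It also shows that $u^+$ minimizes
$$J(t)=\tfrac12(t-u)^2+\tfrac12\sum_l(|v_l|-\phi(t))_+^2$$
over $[-R/2,R']$.

The sum is nonincreasing in $t$ and constant for $t\ge R$. Thus $J$ is strictly decreasing for $t\le u$ and strictly increasing for $t\ge\max\{u,R\}$. This proves (b).

If $u^+\ge R$, then (c) follows from (b). If $u^+<R$, optimality gives $J'(u^+)\ge0$. Since $c-\phi(u^+)=\frac{c}{2R}(R-u^+)$, we obtain
$$u^+-u\ge\frac{c}{2R}\sum_l(|v_l|-\phi(u^+))\ge\nu(R-u^+).$$
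This is (c). ∎

### B. Proof of Lemma 2

Let $X,q,d,e$ be the stacked vectors, and put $z=X-\mathbf 1\otimes x^*$ and $\delta=q-X$.

We use the mean Hessian theorem [10]: if $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then for any $x,x'$ there is a symmetric $H$ with $\mu I\preceq H\preceq LI$ and $\nabla F(x)-\nabla F(x')=H(x-x')$. Apply it to $F(X)=\sum_if_i(x_i)$ at $X$ and $\mathbf 1\otimes x^*$, and put $A=\Lambda+\alpha H$.

We have $x^*=[x^*-\frac\alpha n\nabla f(x^*)]_{\mathcal X}$, and projection is nonexpansive. Therefore
$$\|z(k+1)\|\le\|\zeta\|+\sqrt{\beta n}\,\varepsilon,\qquad \zeta=(I-A)z-\Lambda\delta-\alpha d.\tag{11}$$
By Minkowski's inequality, the first claim follows once we show
$$\mathbb E_k\|\zeta\|^2\le(1-\alpha\mu/4)\|z\|^2+5nB^2.\tag{12}$$

*General case.* Write $\|z\|_A^2=z^TAz$, and similarly for $\Lambda$. We have $\alpha\mu I\preceq A\preceq\frac32I$ and $\Lambda\preceq A$. Hence
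$$\|(I-A)z\|^2\le\|z\|^2-\tfrac12\|z\|_A^2,\qquad\|(I-A)z\|_\Lambda\le\|z\|_A.$$
Since $\sum_id_i=0$, we have $\Lambda\delta+\alpha d=\Lambda y$ for $y=\delta+\alpha\Lambda^\dagger d$, where $\Lambda^\dagger$ is the pseudoinverse. Using $\Lambda^2\preceq\Lambda$,
$$
\begin{aligned}
\|\zeta\|^2&\le\|z\|^2-\tfrac12\|z\|_A^2+2\|z\|_A\|y\|_\Lambda+\|y\|_\Lambda^2\\
&\le(1-\alpha\mu/4)\|z\|^2+5\|y\|_\Lambda^2.
\end{aligned}\tag{13}
$$
Also $\|y\|_\Lambda\le\sqrt n(\sqrt p\,\Delta+\alpha G/\sqrt\gamma)$. This proves (12) with $\hat\lambda=1$. The estimate holds on every sample path for both rounding rules, so together with (11) it also proves boundedness.

*Random rounding.* Here $\mathbb E_k\delta=0$ and $\mathbb E_k\|\Lambda\delta\|^2\le\lambda^2np\Delta^2$. The matrix $H$ does not depend on the current rounding. Applying (13) with $\delta=0$ and adding this variance proves (12) with $\hat\lambda=\lambda$.

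*Nearest rounding with $G=0$.* Here $\zeta=z-\alpha Hz-\Lambda q$. Use $\|a+a'\|^2\le3\|a\|^2+\frac32\|a'\|^2$ and $\alpha L\le\frac12$ to obtain
$$\|\zeta\|^2\le(1-\alpha\mu/2)\|z\|^2-2X^T\Lambda q+\tfrac32\lambda\,q^T\Lambda q.$$
The last two terms are sums over edges and coordinates. Suppose that in one coordinate the quantized values on an edge differ by $m\Delta$, with $m\ge1$ an integer. The unquantized values then differ in the same direction by at least $(m-1)\Delta$. Since $\lambda\le1$, the contribution is at most
$$w_{ij}\lambda\Delta^2\big(\tfrac32m^2-2m(m-1)\big)\le2w_{ij}\lambda\Delta^2.$$
Equal quantized values contribute zero. The edge weights sum to $\frac12\operatorname{tr}\Lambda\le n\lambda/2$, so the total is at most $np\lambda^2\Delta^2$. This proves (12) with $\hat\lambda=\lambda$. ∎
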